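# Limits of Testing the Equality of Two Cumulative Incidence Functions under Delayed Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

The tests of Dobler and Pauly for equality of two cumulative incidence functions admit left-truncation, provided that the proportion at risk stays away from zero. We determine how far this condition can be weakened at the time origin. Throughout, entry is possible arbitrarily early and follow-up is sufficient, so the Aalen-Johansen estimator is uniformly consistent. Nevertheless, if the hazards are only assumed to be integrable, a consistent test of pointwise asymptotic level $\alpha$ exists if and only if a positive fraction of each group enters at time zero. Otherwise every test of that level misses a fixed smooth alternative with proportional cumulative incidence functions. A landmark test shows that only nearby alternatives with proportional increments have to be given up. The wild bootstrap tests with continuous weights keep their level for all bounded hazards if and only if both entry distribution functions grow at least linearly at the origin. If they do not, the type-I error tends to one along a subsequence at some fixed null model. For bounded hazards and comparable entry distributions we also obtain the optimal detection rate for proportional alternatives.

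## 1 Introduction

We consider the comparison of two independent groups with respect to the cumulative incidence function (CIF) of one competing risk. Dobler and Pauly (2014) studied four tests based on the difference of the Aalen-Johansen estimators (AJEs). Two of them use the wild bootstrap of Lin (1997) and Beyersmann et al. (2013); see also Bajorunaite and Klein (2007). These two are asymptotically exact and consistent. The other two use Box and Pearson approximations. The theory covers left-truncation, but it needs a limiting proportion at risk that is bounded away from zero. In a cohort where everybody enters some time after the origin, this fails near zero.

Later wild bootstrap theory retains conditions of this kind; see Dobler et al. (2017) and Dietrich et al. (2023). Dobler (2019) treats vanishing risk sets at the right end of the time axis. At the left end, the product-limit estimator has a Gaussian limit under an integrability condition on the reciprocal of the entry distribution function; see Woodroofe (1985), Keiding and Gill (1990) and Stute and Wang (2008). Lai and Ying (1991) and Friedrich et al. (2017) stabilize estimators against small early risk sets. These results concern particular estimators. They do not tell whether some other test could be valid and consistent without any condition at the origin.

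We show that no such test exists if the hazards are only assumed to be integrable. The at-risk condition is then necessary, although all CIFs remain consistently estimable. The cause is the competing risk. A subpopulation which fails very early from the competing cause is hardly ever sampled, yet it multiplies the CIF of interest by a constant. In contrast, equality of two ordinary survival functions on $[0,t_2]$ can be tested consistently in every design that we consider.

Three results complement this lower bound. First, a landmark test detects all alternatives except nearby ones with proportional increments. Second, we characterize the entry distributions for which the wild bootstrap tests are valid under all bounded hazards. The resulting condition is strictly weaker than the classical integrability condition. Third, we find the rate at which proportional alternatives can be detected under bounded hazards when both groups have comparable entry distributions.

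Hiding probability mass where it is unlikely to be seen is the idea of Bahadur and Savage (1956), whose argument concerns tests with uniform level. Topological criteria for pointwise statements go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The latter found a related obstruction for testing a mean when only first moments exist; see also the Baire category argument of Boeken et al. (2026) for conditional independence. Slow rates and non-Gaussian limits caused by small denominators are familiar from inverse probability weighting; see Khan and Tamer (2010) and Ma and Wang (2020).

Section 2 introduces the model and the tests. The main results are stated in Section 3 and applied to specific entry distributions in Section 4. Section 5 contains a discussion, and the proofs are collected in the Appendix.

## 2 Notation, Model and Estimators

Fix a level $\alpha\in(0,1)$ and an interval $I=[t_1,t_2]$ with $0\le t_1<t_2<\infty$. An individual starts in state 0 and moves at time $T$ to one of the absorbing states 1 and 2. On $[0,t_2]$ this is described by sub-densities $f_1,f_2\ge0$. We write
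$$F_j(t)=\int_0^tf_j(u)\,du,\qquad S=1-F_1-F_2,\qquad \alpha_j=f_j/S,\qquad A=-\log S,$$
and assume $S(t_2)>0$. Equivalently, the cause-specific hazards $\alpha_j$ are integrable.

Each individual under study has an entry time $L$ and a censoring time $C$ with joint law $\Pi$, where $0\le L<C\le t_2$. Given $(L,C)$, the individual is in state 0 at time $L$, follows the hazards $\alpha_j$ afterwards, and is observed until $T\wedge C$. This is independent left-truncation and right-censoring, expressed through the law of $(L,C)$ among those who enter. We always assume that, for some $\kappa>0$,
$$G(t):=\Pi(L<t)>0\ \text{ for all }t>0,\qquad \Pi(C=t_2\mid L)\ge\kappa\ \text{ a.s.}\tag{2.1}$$
The probability $y(t)$ of being at risk at time $t$ then satisfies
$$qG(t)\le y(t)\le G(t),\qquad q:=\kappa S(t_2).\tag{2.2}$$
Hence $y$ is bounded away from zero on every $[a,t_2]$ with $a>0$. It is so on $(0,t_2]$ if and only if $\Pi(L=0)>0$. If $\Pi(L=0)=0$, we speak of *purely delayed entry*.

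There are two independent groups of $n_1$ and $n_2$ independent individuals, with $n=n_1+n_2$ and $n_1/n\to p\in(0,1)$. Group-specific quantities carry a superscript $(k)$, which is omitted in statements about a single group. The designs $\Pi^{(k)}$ are fixed. Our lower bounds allow tests to know them.

Let $Y$ be the number at risk, $J=\mathbf 1\{Y>0\}$, and $N_j=\sum_iN_{j;i}$ the counting process of observed type $j$ events. Put $N=N_1+N_2$ and $0/0=0$. The processes $M_j=N_j-\int Y\alpha_j\,du$ are martingales, also conditionally on all entry times. For a landmark $a\ge0$ and $t\ge a$ define
$$F_{j|a}(t)=\frac{F_j(t)-F_j(a)}{S(a)},\qquad \hat F_{j|a}(t)=\int_{(a,t]}\hat S_a(u-)\frac{dN_j(u)}{Y(u)},$$
where $\hat S_a(t)=\prod_{a<u\le t}(1-\Delta N(u)/Y(u))$. Both functions are set to zero for $t<a$. The wild bootstrap version of $\hat F_{1|a}-F_{1|a}$ is
$$U_a^*(t)=\sum_i\int_{(a,t]}\frac{1-\hat F_{2|a}(u)-\hat F_{1|a}(t)}{Y(u)}\,\xi_{1;i}\,dN_{1;i}(u)+\sum_i\int_{(a,t]}\frac{\hat F_{1|a}(u)-\hat F_{1|a}(t)}{Y(u)}\,\xi_{2;i}\,dN_{2;i}(u).$$
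The multipliers $\xi_{j;i}$ are i.i.d. and independent of the data, with mean 0, variance 1 and finite fourth moment. For $a=0$ we obtain the AJE $\hat F_j$ and the Kaplan-Meier estimator $\hat S$.

The following result is known; see Andersen et al. (1993, Section IV.4) and Beyersmann et al. (2013).

**(W)** *If $\inf_{[a,t_2]}y>0$, then $\sqrt{n_k}(\hat F_{1|a}-F_{1|a})$ converges weakly on $\mathcal D[a,t_2]$ to a continuous centred Gaussian semimartingale with quadratic variation $\int_a^t(S/S(a))^2\alpha_1/y\,du$. Given the data, $\sqrt{n_k}\,U_a^*$ converges weakly to the same limit in probability.*

Let $\Theta$ be the set of all parameters $\theta=(f_j^{(k)})_{j,k}$, with the sum of the four $L^1$-distances as metric. The null hypothesis is
$$H_==\{\theta\in\Theta:F_1^{(1)}=F_1^{(2)}\text{ on }I\},$$
and under $H_=$ we write $F_1$ for the common CIF on $I$. A sequence of possibly randomized tests $\varphi_n$ is *valid on* $\Theta'\subseteq\Theta$ if
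$$\limsup_{n\to\infty}E_\theta\varphi_n\le\alpha\quad\text{for each }\theta\in H_=\cap\Theta'.$$
No uniformity is required. We say *valid* if $\Theta'=\Theta$, and *consistent* if $E_\theta\varphi_n\to1$ for each $\theta\notin H_=$.

Put $D_n=\hat F_1^{(1)}-\hat F_1^{(2)}$ and $D_n^*=U_0^{*(1)}-U_0^{*(2)}$. Let $\rho_1,\rho_2$ be continuous positive weight functions on $I$. Up to a normalization that does not affect the decisions, the statistics of Dobler and Pauly (2014) are
$$T^{KS}=\sup_I\rho_1|D_n|,\qquad T^{CvM}=\int_I\rho_2D_n^2\,dt.$$
The tests $\varphi^{KS}$ and $\varphi^{CvM}$ reject if these exceed the conditional $(1-\alpha)$-quantiles of the same functionals of $D_n^*$. The Box and Pearson tests $\varphi^B$ and $\varphi^P$ compare $T^{CvM}$ with the $(1-\alpha)$-quantile of a scaled, or a scaled and shifted, $\chi^2$-law. Both laws have mean and variance
$$\hat\mu=\int_I\rho_2(t)\hat\zeta(t,t)\,dt,\qquad\hat\sigma^2=2\int_I\int_I\rho_2(s)\hat\zeta^2(s,t)\rho_2(t)\,ds\,dt,$$
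where $\hat\zeta$ is the conditional covariance function of $D_n^*$. If $\hat\mu=0$, the critical value is zero.

## 3 Lower Bounds and Testing Procedures

### 3.1 A Lower Bound for All Tests

For $\theta\in H_=$ and $c\ge1$ close to 1, let $\theta_c$ be obtained by replacing $f_1^{(1)}$ with $cf_1^{(1)}$. Under $\theta_c$ we have $F_1^{(1)}=cF_1^{(2)}$ on $I$. These *proportional alternatives* belong to the set of parameters with *proportional increments*,
$$H_\parallel=\{\theta\in\Theta:\ F_1^{(1)}-F_1^{(1)}(t_1)\text{ and }F_1^{(2)}-F_1^{(2)}(t_1)\text{ are linearly dependent on }I\}.$$

The lower bound also holds under shape constraints. Let $\mathcal C$ be a closed convex cone of non-negative functions in $L^1[0,t_2]$ that contains $t\mapsto e^{-\lambda t}$ for all $\lambda>0$, and put $\Theta(\mathcal C)=\Theta\cap\mathcal C^4$. Examples are the cone of all non-negative functions, the cone of the non-increasing ones, and the closed cone generated by the exponentials.

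**Theorem 1.** *Suppose that group 1 has purely delayed entry. Let $(\varphi_n)$ be valid on $\Theta(\mathcal C)$ and let $\eta>0$. Then there is an open and dense subset $\mathcal U$ of $H_=\cap\Theta(\mathcal C)$ such that every $\theta\in\mathcal U$ satisfies $F_1(t_2)>F_1(t_1)$ and has the following properties.*

*(a) There are $c_0>1$ and $n_0$ such that*
$$E_{\theta_c}\varphi_n\le\alpha+\eta\qquad\text{for all }c\in[1,c_0]\text{ and all }n\ge n_0.$$

*(b) If both groups have purely delayed entry and $\Theta(\mathcal C)=\Theta$, then there are a neighbourhood $\mathcal V$ of $\theta$ in $\Theta$ and an $n_0$ such that*
$$E_{\theta'}\varphi_n\le\alpha+\eta\qquad\text{for all }\theta'\in\mathcal V\cap H_\parallel\text{ and all }n\ge n_0.$$

The alternatives in this theorem do not depend on $n$. We therefore obtain an exact criterion.

**Corollary 1.** *A valid and consistent test of $H_=$ exists if and only if $\Pi^{(k)}(L=0)>0$ for both $k=1,2$. If this condition fails, then:*

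*(a) For every valid test and every $\eta>0$ there is a fixed alternative $\theta'$ with $\limsup_nE_{\theta'}\varphi_n\le\alpha+\eta$ whose four sub-densities are finite sums of exponentials.*

*(b) Every consistent test satisfies $\limsup_nE_\theta\varphi_n=1$ for some fixed $\theta\in H_=$.*

**Remark 1.**

(a) This is not a failure of identifiability. By Lemma 6.1, the AJE is uniformly consistent at every $\theta\in\Theta$.

(b) One cannot take $\eta=0$. The randomized test $\min(1,\alpha+\sup_I|D_n|)$ is valid, and its limiting power exceeds $\alpha$ at every alternative.

### 3.2 A Landmark Test

We now show that no further alternatives need to be lost. Conditioning on a landmark is the usual response to late entry; see Tsai et al. (1987). However, $H_=$ does not imply equality of the two landmark CIFs, because $S^{(1)}(a)$ and $S^{(2)}(a)$ may differ. It does imply that the determinant
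$$\Delta_a(t)=F_{1|a}^{(1)}(t)F_{1|a}^{(2)}(t_2)-F_{1|a}^{(2)}(t)F_{1|a}^{(1)}(t_2)$$
vanishes for all $a\ge t_1$. Moreover, $H_\parallel=\{\Delta_{t_1}\equiv0\}$. Let $\hat\Delta_a$ be the plug-in estimator, with wild bootstrap version
$$\Delta_a^*(t)=U_a^{*(1)}(t)\hat F_{1|a}^{(2)}(t_2)+\hat F_{1|a}^{(1)}(t)U_a^{*(2)}(t_2)-U_a^{*(2)}(t)\hat F_{1|a}^{(1)}(t_2)-\hat F_{1|a}^{(2)}(t)U_a^{*(1)}(t_2).$$

Fix $\delta>0$ and a positive $a\in[t_1,t_2)$. Let $\hat a$ be the maximum of $t_1$ and of the $\lceil\sqrt{n_k}\rceil$-th smallest entry times of the groups $k=1,2$. The test $\varphi^{LM}$ rejects if at least one of the following holds:

1. $\int_a^{t_2}\hat\Delta_a^2\,dt$ exceeds the conditional $(1-\alpha)$-quantile of $\int_a^{t_2}(\Delta_a^*)^2\,dt$;
2. $\sup_t|\hat\Delta_{\hat a}(t)|>n^{-1/8}$;
3. $\sup_I|D_n|>\delta$.

The last two rules are power enhancement components in the sense of Fan et al. (2015). The test does not use knowledge of $\Pi^{(k)}$.

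**Theorem 2.** *For all designs satisfying (2.1) the following holds.*

*(a) $\varphi^{LM}$ is valid, and $E_\theta\varphi^{LM}\to\alpha$ for every $\theta\in H_=$ with $F_1(t_2)>F_1(a)$.*

*(b) $E_\theta\varphi^{LM}\to1$ if $\theta\notin H_\parallel$ or if $\sup_I|F_1^{(1)}-F_1^{(2)}|>\delta$.*

*(c) $E_{\theta_n}\varphi^{LM}\to1$ along every sequence $\theta_n$ for which $n\int_a^{t_2}\Delta_a^2\,dt\to\infty$ and both $S^{(k)}(t_2)$ stay bounded away from zero.*

**Remark 2.**

(a) If both groups have purely delayed entry, Theorems 1(b) and 2(b) match. The only alternatives that $\varphi^{LM}$ may miss lie in $H_\parallel$ and have CIFs within distance $\delta$ on $I$. Any $\delta>0$ can be achieved, but $\delta=0$ cannot.

(b) Suppose that $t_1=0$ and that there is no competing risk. Then $H_=$ implies $F_{1|a}^{(1)}=F_{1|a}^{(2)}$ for all $a$. By (6.3) below, rejecting if $\sup_t|\hat F_{1|\hat a}^{(1)}-\hat F_{1|\hat a}^{(2)}|>n^{-1/8}$ is valid and consistent for every design satisfying (2.1). For $t_1=0$, the impossibility in Corollary 1 is thus due to the competing risk.

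### 3.3 Wild Bootstrap and Approximative Tests

We return to the four tests of Section 2. They may keep their level under purely delayed entry if the hazards are restricted.

**Theorem 3.** *(a) Let $\theta\in H_=$ with $F_1(t_2)>0$, and suppose that*
$$A^{(k)}(t)=O\big(G^{(k)}(t)\big)\quad\text{as }t\downarrow0,\qquad k=1,2.\tag{3.1}$$
*Then $E_\theta\varphi^{KS}\to\alpha$ and $E_\theta\varphi^{CvM}\to\alpha$.*

*(b) Suppose that $\liminf_{t\downarrow0}G^{(k)}(t)/t=0$ for some $k$. Then there is a $\theta\in H_=$ with bounded hazards at which the rejection probabilities of $\varphi^{KS},\varphi^{CvM},\varphi^B$ and $\varphi^P$ tend to one along a subsequence.*

*In particular, $\varphi^{KS}$ and $\varphi^{CvM}$ are valid for all bounded hazards if and only if $\liminf_{t\downarrow0}G^{(k)}(t)/t>0$ for $k=1,2$.*

**Remark 3.**

(a) In our notation, the classical condition for a Gaussian limit is $\int_0^{t_2}dA/G<\infty$. It implies (3.1), because $A(t)/G(t)\le\int_0^tdA/G$. It fails in the common situation where the entry density and the hazard are both continuous and positive at zero, whereas (3.1) then holds. The usual limiting variance is infinite in that situation, but the wild bootstrap reproduces the correct scale.

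(b) Theorems 2 and 4 of Dobler and Pauly (2014) impose the at-risk condition on $I$ only. For $t_1>0$, every design satisfying (2.1) meets that requirement. Theorem 3(b) shows that it is not sufficient: their condition should be read as one on $(0,t_2]$.

### 3.4 Detection Rates for Bounded Hazards

Let $\Theta_b$ be the set of parameters with bounded hazards, equipped with the $L^\infty$-distance of the sub-densities. On $\Theta_b$, valid and consistent tests exist for all our designs. The obstruction reappears as a slow detection rate for proportional alternatives. Define
$$r_n^{(k)}=\inf_{0\le\varepsilon\le t_2}\bigg\{\varepsilon+\Big(\frac1n\int_\varepsilon^{t_2}\frac{du}{G^{(k)}(u)}\Big)^{1/2}\bigg\},\qquad r_n=r_n^{(1)}+r_n^{(2)}.$$
By (2.1) we have $r_n\to0$.

**Theorem 4.** *(a) Let $(\varphi_n)$ be valid on $\Theta_b$. For all $\theta$ in a dense $G_\delta$-subset of $H_=\cap\Theta_b$ we have $F_1(t_2)>F_1(t_1)$ and*
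$$\limsup_{n\to\infty}E_{\theta_{c_n}}\varphi_n\le\alpha\qquad\text{whenever }0\le c_n-1=o(r_n^{(1)}).$$

*(b) Let $m_n\to\infty$ with $m_nr_n\to0$. The test that rejects if $\sup_I|D_n|>m_nr_n$ is valid on $\Theta_b$ and consistent. For every $\theta\in H_=\cap\Theta_b$ with $F_1(t_2)>0$, its power at $\theta_{c_n}$ tends to one if $c_n\to1$ and $(c_n-1)/(m_nr_n)\to\infty$.*

If $G^{(1)}=O(G^{(2)})$, for example under a common design, then $r_n$ and $r_n^{(1)}$ have the same order. Since $m_n$ may grow arbitrarily slowly, the two parts then determine the detection rate.

## 4 Example: Gamma and Log-Normal Entry Times

The first simulation design of Dobler and Pauly (2014) has gamma-distributed entry times with shape $0.75$, and a quarter of the individuals are not truncated. The following table collects our results for a common design with gamma-type entry, that is, $G(t)\asymp t^\gamma$ near zero.

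| Entry law | A valid and consistent test exists on $\Theta$ | $\varphi^{KS},\varphi^{CvM}$ are valid on $\Theta_b$ | Order of $r_n$ |
|---|---|---|---|
| atom at zero | yes | yes | $n^{-1/2}$ |
| $0<\gamma<1$ | no | yes | $n^{-1/2}$ |
| $\gamma=1$ | no | yes | $(\log n/n)^{1/2}$ |
| $\gamma>1$ | no | no | $n^{-1/(1+\gamma)}$ |

The null model constructed for Theorem 3(b) has an irregular hazard. If early entries are rarer still, the tests also break down for smooth hazards and along the whole sequence. Consider the null model of the third simulation design of Dobler and Pauly (2014),
$$\alpha_1^{(1)}(u)=e^{-u},\qquad\alpha_2^{(1)}(u)=1-e^{-u},\qquad\alpha_1^{(2)}=\alpha_2^{(2)}\equiv1.\tag{4.1}$$

**Proposition 1.** *Let both groups have the same entry distribution function $G$, continuously differentiable on $(0,t_2)$, with $tG'(t)/G(t)\to\infty$ as $t\downarrow0$. Under (4.1), the type-I error probabilities of $\varphi^{KS},\varphi^{CvM},\varphi^B$ and $\varphi^P$ tend to one.*

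The assumption holds for every log-normal law restricted to $(0,t_2)$. In the same setting, the type-I error probability of $\varphi^{LM}$ tends to $\alpha$.

## 5 Conclusion and Discussion

For unrestricted integrable hazards and designs satisfying (2.1), the wild bootstrap tests of Dobler and Pauly are valid and consistent whenever any test is. Beyond that range one has to restrict the early hazards or give up some alternatives. With bounded hazards, Theorem 3 tells for which designs the wild bootstrap tests can be kept. Without such a restriction, the landmark test gives up only nearby alternatives with proportional increments.

All conclusions about the tests are asymptotic, and we have not examined the small-sample behaviour of $\varphi^{LM}$. The lower bounds concern data on those who enter the study. External information on individuals who fail before entry, for instance from a registry, is not part of the model.

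## 6 Appendix

We begin with three lemmas. The letter $K$ denotes constants that do not depend on $n$. Let $E_L$ be conditional expectation given all entry times. For one group, let $R(u)$ be the number of entry times smaller than $u$, and put
$$v(\varepsilon)=\int_\varepsilon^{t_2}\frac{dA(u)}{q\,(R(u)+1)}.$$

**Lemma 6.1.** *Let $0\le a\le\varepsilon\le t_2$, where $a$ and $\varepsilon$ may depend on the entry times. Then*
$$E_L\sup_t|\hat F_{1|a}(t)-F_{1|a}(t)|\le(1+2A(t_2))\big\{2A(\varepsilon)-2A(a)+5v(\varepsilon)^{1/2}\big\},\tag{6.1}$$
$$E_L\int_{(\varepsilon,t_2]}Y^{-2}\,dN\le2v(\varepsilon).\tag{6.2}$$
*For non-random $\varepsilon$ we have $Ev(\varepsilon)\le(qn_k)^{-1}\int_\varepsilon^{t_2}dA/G$. In particular, $\hat F_1,\hat F_2$ and $\hat S$ are uniformly consistent.*

*Proof.* A binomial variable $Z$ with parameters $m$ and $\pi$ satisfies $E[1/(Z+1)]\le1/((m+1)\pi)$. Applied to $R(u)$, this gives the bound on $Ev(\varepsilon)$. Given the entry times, $Y(u)$ is stochastically at least binomial with parameters $R(u)$ and $q$. Since $J/Y\le2/(Y+1)$ and $1-J\le1/(Y+1)$, we get
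$$E_L[J/Y]\le\frac2{q(R+1)},\qquad E_L[1-J]\le\frac1{q(R+1)}.$$
The first inequality proves (6.2).

Let $B_j(t)=\int_{(a,t]}\hat S_a(u-)\{dN_j/Y-\alpha_j\,du\}$, $B=B_1+B_2$ and $x=\hat S_a-S/S(a)$. Then $x(t)=-B(t)-\int_a^tx\,dA$, with solution
$$x(t)=-B(t)+\int_a^tB(u)e^{A(u)-A(t)}\,dA(u).$$
Thus $\sup|x|\le2\sup|B|$. As $\hat F_{1|a}(t)-F_{1|a}(t)=B_1(t)+\int_a^tx\alpha_1\,du$, it follows that
$$\sup|\hat F_{1|a}-F_{1|a}|\le(1+2A(t_2))(\sup|B_1|+\sup|B_2|).$$

On $(a,\varepsilon]$, the expected total variations of $B_1$ and $B_2$ add up to at most $2A(\varepsilon)-2A(a)$. On $(\varepsilon,t_2]$ we have
$$dB_j=\hat S_a(u-)\{(J/Y)\,dM_j-(1-J)\alpha_j\,du\}.$$
The two martingale parts have total variance at most $2v(\varepsilon)$. By the inequalities of Doob and Cauchy-Schwarz, their expected suprema add up to at most $4v(\varepsilon)^{1/2}$. The two drift parts contribute at most $v(\varepsilon)$. This proves (6.1) if $v(\varepsilon)\le1$, and otherwise (6.1) is trivial.

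For consistency of $\hat F_1$, take $a=0$ and let first $n\to\infty$ and then $\varepsilon\downarrow0$. The same argument applies to $\hat F_2$, and $\hat S=1-\hat F_1-\hat F_2$. $\Box$

The second lemma describes the effect of adding a subpopulation that fails early.

**Lemma 6.2.** *Let $w\in(0,1]$ and $z\in[0,1-w]$. Let $b$ be a probability density on $(0,\infty)$ with survival function $\bar b$, and define*
$$\tilde f_1=wf_1+zb,\qquad\tilde f_2=wf_2+(1-w-z)b.$$
*Then $\|\tilde f_1-f_1\|_1+\|\tilde f_2-f_2\|_1\le2(1-w)$. Suppose that the group has purely delayed entry and that $b$ varies so that $\bar b(l)\to0$ for every $l>0$. Then, for each fixed sample size, the law of the data under $\tilde f$ converges in total variation to that under $f$.*

*Proof.* The first claim follows from the triangle inequality. The pair $\tilde f$ describes a mixture of the original population, with weight $w$, and a population whose event time has density $b$. Among the individuals in state 0 at time $l$, the second component has weight
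$$\beta(l)=\frac{(1-w)\bar b(l)}{wS(l)+(1-w)\bar b(l)}\le\frac{1-w}w\,\frac{\bar b(l)}{S(l)}.$$
The total variation distance for one observation is therefore at most $E\beta(L)$. Since $L>0$ a.s., this tends to zero by dominated convergence. $\Box$

**Lemma 6.3.** *Fix $\theta$ and $a_n\in(0,t_2)$, and put $\omega_n^2=n^{-1}\sum_k\int_{a_n}^{t_2}dA^{(k)}/G^{(k)}$. Suppose that, along a subsequence,*
$$n\sum_k\int_0^{a_n}G^{(k)}\,dA^{(k)}\to0\qquad\text{and}\qquad\omega_n^{-1}\big\|F_{1|a_n}^{(1)}-F_{1|a_n}^{(2)}\big\|_{L^2(I)}\to\infty.$$
*Then the rejection probabilities of $\varphi^{KS},\varphi^{CvM},\varphi^B$ and $\varphi^P$ tend to one along that subsequence.*

*Proof.* By (2.2) and the first condition, the expected number of observed events up to $a_n$ tends to zero. If there is none, then $\hat F_1^{(k)}=\hat F_{1|a_n}^{(k)}$. Lemma 6.1 with $a=\varepsilon=a_n$ therefore gives
$$\sup_t\big|D_n-F_{1|a_n}^{(1)}+F_{1|a_n}^{(2)}\big|=O_p(\omega_n),\qquad\hat v:=\sum_k\int_{(0,t_2]}\frac{dN^{(k)}}{(Y^{(k)})^2}=O_p(\omega_n^2).$$
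By the second condition, $T^{KS}/\omega_n$ and $T^{CvM}/\omega_n^2$ tend to infinity in probability.

Given the data, each $U_0^*$ has the form $X_1-\hat F_1X_2$ with two martingales of variance at most $\hat v$. By Doob's inequality, the conditional mean of $\sup(D_n^*)^2$ is at most $K\hat v$. Hence the two bootstrap critical values are at most $K\hat v^{1/2}$ and $K\hat v$, respectively. Moreover, $\hat\mu\le K\hat v$, and $\hat\sigma^2\le2\hat\mu^2$ by Cauchy-Schwarz. By Chebyshev's inequality, the Box and Pearson critical values are at most $\hat\mu+\hat\sigma/\sqrt\alpha\le K\hat v$. $\Box$

**Proof of Theorem 1.** The set $\mathcal H=H_=\cap\Theta(\mathcal C)$ is relatively open in the closed set $\{\theta\in\mathcal C^4:F_1^{(1)}=F_1^{(2)}\text{ on }I\}$. Hence it is a Baire space. Given $(L,C)$, an observation has the sub-densities $f_j/S(L)$ on $(L,C]$ and is censored with probability $S(C)/S(L)$. Its law is thus continuous in $\theta$ in total variation, so $\theta\mapsto E_\theta\varphi_n$ is continuous for each $n$. Consequently the sets
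$$\mathcal K_m=\{\theta\in\mathcal H:E_\theta\varphi_n\le\alpha+\eta\text{ for all }n\ge m\}$$
are closed in $\mathcal H$. By validity they cover $\mathcal H$. By Baire's theorem, the union of their interiors is open and dense.

The subset of $\mathcal H$ where $F_1(t_2)>F_1(t_1)$ is open. It is also dense, since a small multiple of $e^{-t}$ may be added to both $f_1^{(k)}$. Let $\mathcal U$ be the intersection of these two open dense sets. Fix $\theta\in\mathcal U$, and choose $n_0$ and $r>0$ such that the ball of radius $r$ around $\theta$ in $\mathcal H$ lies in $\mathcal K_{n_0}$.

(a) Let $0\le c-1<\min(r/3,S^{(1)}(t_2))$. Then $\theta_c\in\Theta(\mathcal C)$ has distance at most $c-1$ from $\theta$. Apply Lemma 6.2 to group 1 of $\theta_c$, with $w=1/c$, $z=0$ and $b(t)=\lambda e^{-\lambda t}$. The resulting parameter has the same type 1 sub-densities as $\theta$, so it lies in $\mathcal H$. For every $\lambda$, its distance from $\theta$ is at most $3(c-1)<r$. Its rejection probability is therefore at most $\alpha+\eta$ for all $n\ge n_0$. For fixed $n$, let $\lambda\to\infty$ to obtain $E_{\theta_c}\varphi_n\le\alpha+\eta$.

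(b) If $\theta'\in H_\parallel$ is close to $\theta$, neither of its type 1 CIFs is constant on $I$. Hence they satisfy $F_1^{(1)}=d+cF_1^{(2)}$ on $I$ with $c>0$. Evaluation at $t_1$ and $t_2$ shows that $\gamma:=|d|+|c-1|\to0$ as $\theta'\to\theta$. Put
$$w_1=\frac1{1+\gamma},\qquad w_2=cw_1,\qquad z_1=w_1\max(-d,0),\qquad z_2=w_1\max(d,0).$$
Then $0\le z_k\le1-w_k\le2\gamma$, and
$$z_1+w_1F_1^{(1)}=z_2+w_2F_1^{(2)}\quad\text{on }I.$$

Apply Lemma 6.2 to both groups of $\theta'$, with these values and with $b$ uniform on $(0,\varepsilon)$. If $t_1>0$, take $\varepsilon<t_1$. If $t_1=0$, then $d=z_1=z_2=0$. In both cases the last display says that the resulting parameter lies in $H_=$. Its distance from $\theta$ is at most $\|\theta'-\theta\|+8\gamma$, which is smaller than $r$ for all $\theta'\in H_\parallel$ in a neighbourhood of $\theta$. Letting $\varepsilon\downarrow0$ for fixed $n\ge n_0$ completes the proof. $\Box$

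**Proof of Corollary 1.** If both entry laws have an atom at zero, then $\varphi^{CvM}$ is valid and consistent by Dobler and Pauly (2014, Section 3.2). Validity also follows from Theorem 3(a). In the degenerate case $F_1(t_2)=0$ we have $D_n=0$, so the test never rejects.

Otherwise we may assume that group 1 has purely delayed entry. A valid test is also valid for the smaller hypothesis of equality on $[0,t_2]$. Apply Theorem 1(a) to that hypothesis and to the closed cone generated by the exponentials. Null parameters consisting of finite sums of exponentials are dense there, so one of them lies in $\mathcal U$. For this $\theta$ and $c>1$ close to 1, the parameter $\theta_c$ is as required in (a). Taking $\eta<1-\alpha$ shows that no valid test is consistent.

If (b) were false for some consistent test, the closed sets $\{\theta\in H_=:E_\theta\varphi_n\le1-1/m\text{ for all }n\ge m\}$ would cover $H_=$. One of them would have an interior point with $F_1(t_2)>F_1(t_1)$. The proof of Theorem 1(a) would then give a fixed alternative with power at most $1-1/m$ for all $n\ge m$, a contradiction. $\Box$

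**Proof of Theorem 2.** Since $G^{(k)}(t)>0$ for all $t>0$, we have $\hat a\to t_1$ in probability. Moreover, $R^{(k)}(u)\ge\sqrt{n_k}$ for $u>\hat a$. Thus (6.1) with $a=\varepsilon=\hat a$ yields
$$\sup_t\big|\hat F_{1|\hat a}^{(k)}(t)-F_{1|\hat a}^{(k)}(t)\big|=O_p(n^{-1/4}),\tag{6.3}$$
and the same bound holds for $\hat\Delta_{\hat a}-\Delta_{\hat a}$.

Under $H_=$ we have $\Delta_{\hat a}\equiv0$, so rule 2 rejects with probability tending to zero. If $\theta\notin H_\parallel$, then $\Delta_{t_1}(t)\ne0$ for some $t$, and $\Delta_{\hat a}(t)\to\Delta_{t_1}(t)$ in probability. Rule 2 then rejects with probability tending to one. By uniform consistency of the AJE, the rejection probability of rule 3 tends to zero under $H_=$, and to one if $\sup_I|F_1^{(1)}-F_1^{(2)}|>\delta$. This proves (b) and reduces (a) to rule 1.

Let $\theta\in H_=$. If $F_1(t_2)=F_1(a)$, then $\hat\Delta_a=0$ a.s. and rule 1 never rejects. Otherwise, (W) and bilinearity show that $\sqrt n\hat\Delta_a$ and, conditionally, $\sqrt n\Delta_a^*$ have the same continuous centred Gaussian limit $Z$. This limit is the sum of a continuous process of finite variation and a linear combination, with non-zero constant coefficients, of the two independent limits in (W). Its paths therefore have positive quadratic variation, so $Z\not\equiv0$. Hence $\int_a^{t_2}Z^2dt$ is a weighted sum of independent $\chi_1^2$-variables with at least one positive weight, and its distribution function is continuous. A common continuous limit law of a statistic and its bootstrap version implies that the rejection probability tends to $\alpha$; see van der Vaart (1998, Lemma 23.3). This proves (a).

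In (c), the constants of Lemma 6.1 are bounded along the sequence. With $\varepsilon=a$, (6.1) gives $\sup|\hat\Delta_a-\Delta_a|=O_p(n^{-1/2})$. By (6.2) and Markov's inequality, the critical value in rule 1 is $O_p(1/n)$. The claim follows. $\Box$

**Proof of Theorem 3(a).** The normalized statistics need not converge. We show that every subsequence has a further subsequence along which they share a continuous limit law with their bootstrap versions.

*Step 1: Normalization.* For each group let $\varepsilon_n=\sup\{t\in[0,t_2]:G(t)\le n^{-1/2}\}$. Then $\varepsilon_n\downarrow0$ and $G>n^{-1/2}$ on $(\varepsilon_n,t_2]$. By left-continuity, $G(\varepsilon_n)\le n^{-1/2}$. The numbers
$$s_n^2=\sum_k\int_{\varepsilon_n^{(k)}}^{t_2}\frac{dA^{(k)}}{G^{(k)}}$$
increase to a limit $s^2\in(0,\infty]$. In both groups,
$$\frac{\sqrt n\,A(\varepsilon_n)}{s_n}\to0\qquad\text{and}\qquad\ell_n:=\frac1{s_n^3}\int_{\varepsilon_n}^{t_2}\frac1{\sqrt n\,G}\,\frac{dA}G\to0.\tag{6.4}$$
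Indeed, if $s=\infty$, then $\sqrt nA(\varepsilon_n)$ is bounded by (3.1), and $\ell_n\le1/s_n$. If $s<\infty$, then $\sqrt nA(\varepsilon_n)\le\int_0^{\varepsilon_n}dA/G\to0$, and $\ell_n\to0$ by dominated convergence.

*Step 2: Martingale representations.* Put $e_1=(1-F_2,1)^\top$ and $e_2=(F_1,1)^\top$, with plug-in estimators $\hat e_j$. The identity $d(1-\hat S/S)=(\hat S(u-)/S)(dN/Y-dA)$ and the product rule give
$$\hat F_1(t)-F_1(t)=(1,-F_1(t))\sum_j\int_{(0,t]}\frac{\hat S(u-)}{S(u)}\,e_j(u)\Big\{\frac{dN_j(u)}{Y(u)}-\alpha_j(u)\,du\Big\}.$$
By definition,
$$U_0^*(t)=(1,-\hat F_1(t))\sum_{j,i}\int_{(0,t]}\hat e_j(u)\,\xi_{j;i}\frac{dN_{j;i}(u)}{Y(u)}.$$

Multiply both expressions by $\sqrt n/s_n$. The integrals over $(0,\varepsilon_n]$ have expected total variation at most $K\sqrt nA(\varepsilon_n)/s_n$, so they are negligible by (6.4). For $u>\varepsilon_n$, the variable $Y(u)$ is binomial with mean $\mu(u)=n_ky(u)\ge\sqrt n/K$. As $P(Y(u)=0)\le e^{-\mu(u)}$, the drift terms involving $1-J$ are negligible too. With $h=\sqrt nJ/(s_nY)$, it remains to consider
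$$X_n(t)=\sum_j\int_{(\varepsilon_n,t]}\frac{\hat S(u-)}{S(u)}e_jh\,dM_j,\qquad X_n^*(t)=\sum_{j,i}\int_{(\varepsilon_n,t]}\hat e_jh\,\xi_{j;i}\,dN_{j;i}.$$
The first process is a martingale, and the second is a martingale given the data.

*Step 3: Variations and jumps.* By (2.2), the deterministic matrices
$$\Sigma_n(t)=\frac n{s_n^2}\sum_j\int_{(\varepsilon_n,t]}e_je_j^\top\frac{\alpha_j}\mu\,du$$
are uniformly bounded. From $J/Y^2\le6/((Y+1)(Y+2))$ we get $E[J/Y^2]\le6/\mu^2$. By Cauchy-Schwarz,
$$E|\mu J/Y-1|\le(6/\mu)^{1/2}+e^{-\mu}\to0\quad\text{uniformly in }u>\varepsilon_n.\tag{6.5}$$
Together with the uniform consistency of $\hat S$, this shows that $\sup_t\|\langle X_n\rangle(t)-\Sigma_n(t)\|\to0$ in probability. Furthermore,
$$E\int_{(\varepsilon_n,t_2]}h^3\,dN=\frac{n^{3/2}}{s_n^3}\int_{\varepsilon_n}^{t_2}E[J/Y^2]\,dA\le K\ell_n\to0.\tag{6.6}$$
So the expected sum of the cubed jump norms of $X_n$ tends to zero. The corresponding conditional expectation for $X_n^*$ tends to zero in probability.

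The conditional covariance of $X_n^*(t)$ is $\sum_j\int_{(\varepsilon_n,t]}\hat e_j\hat e_j^\top h^2dN_j$. Since $\int_{(\varepsilon_n,t_2]}h^2dN=O_p(1)$, we may replace $\hat e_j$ by $e_j$. The martingales $\int e_je_j^\top h^2dM_j$ tend to zero uniformly in probability. To see this, split them according to $h\le1$ and $h>1$. The variance of the first part and the expected total variation of the second are both bounded by a multiple of (6.6). By (6.5), the conditional covariance of $X_n^*$ is therefore also uniformly within $o_p(1)$ of $\Sigma_n$.

*Step 4: A time change.* Stack the two groups, so that $X_n$ and $X_n^*$ are four-dimensional and $\Sigma_n$ is block-diagonal. Let $\tau_n:[0,1]\to[0,t_2]$ be the inverse of
$$t\mapsto\frac{t+\operatorname{tr}\Sigma_n(t)}{t_2+\operatorname{tr}\Sigma_n(t_2)}.$$
The increments of $\Sigma_n$ are positive semidefinite, so $\tau_n$ and $\Sigma_n\circ\tau_n$ are uniformly Lipschitz. Let $\nu_n$ be the image under $\tau_n^{-1}$ of the measure $\rho_2\,dt$ on $I$. Every subsequence has a further subsequence along which $\tau_n\to\tau$ and $\Sigma_n\circ\tau_n\to\Sigma$ uniformly, $\tau_n^{-1}(t_1)\to x_0$, and $\nu_n\to\nu$ weakly.

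We use the following form of the martingale central limit theorem (Jacod and Shiryaev, 2003, Section VIII.3). Consider square-integrable martingales starting at zero whose predictable variations converge in probability to a continuous deterministic function, and whose expected sums of cubed jump norms tend to zero. They converge weakly to the continuous Gaussian martingale with that covariance.

By Step 3, $X_n\circ\tau_n$ converges to such a martingale $X$ with covariance $\Sigma$. Passing to almost surely convergent subsequences gives the same conditional limit for $X_n^*\circ\tau_n$. By Step 2, the processes
$$\frac{\sqrt n}{s_n}\big(D_n-F_1^{(1)}+F_1^{(2)}\big)\circ\tau_n\qquad\text{and}\qquad\frac{\sqrt n}{s_n}D_n^*\circ\tau_n$$
have the common limit $Z=(1,-F_1^{(1)}\circ\tau,-1,F_1^{(2)}\circ\tau)X$. The centring vanishes on $I$. By the extended continuous mapping theorem, the normalized statistics and their bootstrap versions converge to
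$$\sup_{x\in[x_0,1]}\rho_1(\tau(x))|Z(x)|\qquad\text{and}\qquad\int Z^2\,d\nu.\tag{6.7}$$

*Step 5: The limits are not degenerate.* The function $\operatorname{Var}Z$ is the uniform limit of $\sigma_n^2\circ\tau_n$, where $\sigma_n^2(t)$ is the sum over both groups of
$$\frac n{n_ks_n^2}\int_{(\varepsilon_n,t]}\frac{\{1-F_2(u)-F_1(t)\}^2\alpha_1(u)+\{F_1(u)-F_1(t)\}^2\alpha_2(u)}{y(u)}\,du.$$
Let $t\in I$ with $F_1(t)>0$. The first square is at least $S(t_2)^2$. If $s<\infty$, this gives $\liminf\sigma_n^2(t)>0$. If $s=\infty$, the same conclusion holds: both squares are bounded away from zero for $u$ in some interval $(0,u_0]$, and the share of $s_n^2$ coming from that interval tends to one.

Such points $t$ fill an interval of positive length that contains $t_2$. Hence $\operatorname{Var}Z(1)>0$, and Fatou's lemma gives $E\int Z^2d\nu=\lim\int_I\rho_2\sigma_n^2\,dt>0$.

The second variable in (6.7) is thus a non-trivial weighted $\chi^2$-sum and has a continuous law. The first is the supremum of a bounded Gaussian process, so its law can have an atom only at the left endpoint of its support (Tsirel'son, 1975). This endpoint is zero, because a centred Gaussian law on $C[0,1]$ charges every ball around zero. There is no atom at zero, because $\operatorname{Var}Z(1)>0$. As in the proof of Theorem 2, both rejection probabilities tend to $\alpha$ along the chosen subsequence, and hence along the whole sequence. $\Box$

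**Proof of Theorem 3(b).** Let the assumption hold for $k=1$. Starting from $\varepsilon_0=t_2$, define recursively
$$a_m=\varepsilon_{m-1}/2,\qquad\gamma_m=\min_kG^{(k)}(a_m)>0,$$
and choose a positive $\varepsilon_m<\min(a_m,1)$ with $G^{(1)}(\varepsilon_m)\le\varepsilon_m\gamma_m/m^2$. Put
$$f_1^{(1)}=f_1^{(2)}=\frac1{2t_2}\mathbf 1_{(t_2/2,t_2]},\qquad f_2^{(1)}=\frac1{2t_2}\sum_{m\ge1}\mathbf 1_{(\varepsilon_m/2,\varepsilon_m]},\qquad f_2^{(2)}=0.$$
This parameter lies in $H_=$. Both survival functions are at least $1/2$, so the all-cause hazards are at most $1/t_2$.

We apply Lemma 6.3 with the sample sizes $n=\lceil m/(\gamma_m\varepsilon_m^2)\rceil$ and the landmarks $a_m$. Before $a_m$, only group 1 can have events, and only up to time $\varepsilon_m$. The first expression in the lemma is therefore at most $n\varepsilon_mG^{(1)}(\varepsilon_m)/t_2\le2/(mt_2)$. Next,
$$F_{1|a_m}^{(1)}-F_{1|a_m}^{(2)}=\Big(\frac1{S^{(1)}(a_m)}-1\Big)F_1\ge\frac{\varepsilon_m}{4t_2}F_1,\qquad\omega_n^2\le\frac{2\log2}{n\gamma_m}\le\frac{2\varepsilon_m^2}m.$$
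Both conditions of the lemma hold, which proves (b).

For the final assertion, note that bounded hazards satisfy (3.1) if $\liminf G^{(k)}(t)/t>0$ for both $k$, and that the tests never reject if $F_1(t_2)=0$. $\Box$

**Proof of Theorem 4.** (a) The category argument for Theorem 1 also applies to $H_=\cap\Theta_b$ with the $L^\infty$-distance. Intersect the open dense sets obtained for $\eta=1,1/2,1/3,\dots$ with the open dense set where $\operatorname{ess\,inf}f_2^{(1)}>0$. For $\theta$ in this dense $G_\delta$-set,
$$\limsup_nE_{\tilde\theta_n}\varphi_n\le\alpha\quad\text{whenever }\tilde\theta_n\in H_=\text{ and }\tilde\theta_n\to\theta\text{ in }L^\infty.\tag{6.8}$$

We construct such $\tilde\theta_n$ by a modulus of continuity calculation in the manner of Donoho and Liu (1991). All quantities refer to group 1. For large $n$, continuity allows us to choose $\lambda>0$ such that $g=\min(1,\lambda/G)$ satisfies $n\int_0^{t_2}Gg^2\,du=1$. Let
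$$\varepsilon=\sup\{u\in[0,t_2]:G(u)\le\lambda\},\qquad V=\int_\varepsilon^{t_2}\frac{du}G,\qquad\Gamma=\int_0^{t_2}g\,du=\varepsilon+\lambda V.$$
From $Gg\le\lambda$ we get $1\le n\lambda\Gamma$. Hence $V/n\le\lambda V\Gamma\le\Gamma^2$, and so $r_n^{(1)}\le2\Gamma$.

Let $\tilde\theta_n$ arise from $\theta_{c_n}$ as in Lemma 6.2, with $w=1/c_n$, $z=0$ and $b=g/\Gamma$ on $(0,t_2]$. Then $\tilde\theta_n\in H_=$. Since $(c_n-1)\|b\|_\infty\le(c_n-1)/\Gamma\to0$, we also have $\tilde\theta_n\to\theta$ in $L^\infty$.

Write $S_n$ for the survival function of group 1 under $\theta_{c_n}$. Given $L=l$, the uncensored outcome on $[l,t_2]$ has some law $P$ under $\theta_{c_n}$. Under $\tilde\theta_n$ it has the law $(1-\beta(l))P+\beta(l)P_b$, where $P_b$ describes a type 2 event with density $b/\bar b(l)$. The $\chi^2$-divergence of this mixture from $P$ is
$$\beta(l)^2\chi^2(P_b,P)\le\frac{\beta(l)^2S_n(l)}{\bar b(l)^2}\int_l^{t_2}\frac{b^2}{f_2}\,du\le K(c_n-1)^2\int_l^{t_2}b^2\,du.$$
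Censoring does not increase the divergence. After integration over $L$, the divergence for one observation is at most
$$K(c_n-1)^2\int_0^{t_2}Gb^2\,du=\frac{K(c_n-1)^2}{n\Gamma^2}=o(1/n).$$
The total variation distance between the laws of the whole data therefore tends to zero, and (6.8) proves the claim.

(b) Use Lemma 6.1 with $a=0$ and $A(\varepsilon)\le K\varepsilon$, and minimize over $\varepsilon$. This gives $\sup_t|D_n-F_1^{(1)}+F_1^{(2)}|=O_p(r_n)$ along every sequence of parameters with uniformly bounded hazards. Validity on $\Theta_b$ follows. So does the assertion on $\theta_{c_n}$, whose CIFs differ by $(c_n-1)F_1(t_2)$ at $t_2$. Consistency follows from $m_nr_n\to0$ and the uniform consistency of the AJE. $\Box$

**Proof of Proposition 1.** For every $m>1$, the function $G(t)/t^m$ increases on some interval $(0,u_m]$. For $a\le u_m$ this gives
$$\int_0^aG\,du\le\frac{aG(a)}{m+1},\qquad\int_a^{u_m}\frac{du}G\le\frac a{(m-1)G(a)}.$$
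It also shows that $a/G(a)\to\infty$ as $a\downarrow0$. Hence $\int_0^aG\,du=o(aG(a))$ and $\int_a^{t_2}du/G=o(a/G(a))$.

Choose $a_n\to0$ with $na_nG(a_n)=1$. The hazards are bounded, so the first condition of Lemma 6.3 holds and $\omega_n=o(a_n)$. Under (4.1) we have $S^{(1)}(t)=e^{-t}$, $S^{(2)}(t)=e^{-2t}$ and $F_1(t)=(1-e^{-2t})/2$. Thus
$$F_{1|a}^{(2)}(t)-F_{1|a}^{(1)}(t)=(e^{2a}-e^a)(F_1(t)-F_1(a)),\qquad t\ge a.$$
The $L^2(I)$-norm of this function has exact order $a$ as $a\downarrow0$. So the second condition of Lemma 6.3 holds as well. $\Box$
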